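# Limits of Iterated Mixing Inequalities for Chance Constrained Covering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixing inequalities are a principal tool for strengthening formulations of chance constraints. We ask what they can achieve when all of them are added, over all directions and groups of directions, and the procedure is repeated for $r$ rounds. The setting is covering problems of unrestricted dimension with $N$ equiprobable scenarios, of which $k=\epsilon N$ may be violated. We compare the resulting bound with the cheapest solution that violates at most $k+d$ scenarios. For $r\ge1$ and $\epsilon\le 1/2$, the worst-case ratio is $1+k/(d+r+\sqrt k)$ up to a factor $O(\log^2 k)$, even when objective cutoffs are used. Up to this factor, $\sqrt k$ rounds are therefore no better than one. Without cutoffs, for fixed $\epsilon$, violation ratio $\sigma\in[1,1/\epsilon)$ and $r\approx\rho k$, the ratio tends to exactly $(\sigma+\rho)/(\sigma+\rho-1)$. The lower bounds need only right-hand-side uncertainty.

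## 1 Introduction

This paper concerns chance constrained covering problems with $N$ equiprobable scenarios,

$$v^*=\min_{x\in\mathbb R^n_+,\ z\in Z}\left\{c^\top x:\ A^ix\ge z_ib^i\ \ \forall i\in[N]\right\},\qquad Z=\Big\{z\in\{0,1\}^N:\sum_{i\in[N]}z_i\ge N-k\Big\}.\tag{1}$$

Throughout, we assume that

- (a) the data $c$, $A^i$ and $b^i$ are nonnegative,
- (b) each set $X_i=\{x\in\mathbb R^n_+:A^ix\ge b^i\}$ is nonempty, and
- (c) $k=\epsilon N$ is an integer with $1\le k<N$.

For an integer $0\le d<N-k$, let $v(d)$ be the optimal value when $k+d$ scenarios may be violated. The *bicriteria gap* of a relaxation of (1) is $v(d)$ divided by the value of the relaxation. No rounding method with violation ratio $\sigma=1+d/k$ can beat this factor when its cost is measured against the relaxation.

Ahmed and Xie [3, Theorem 7] show that the linear programming (LP) relaxation has gap at most $1+k/(d+1)$, refining the factor $\sigma/(\sigma-1)$ of [17]. For $d=0$, the ratio $k+1$ also appears in [9, 15]. A large literature strengthens the LP by coefficient tightening [14], by mixing inequalities [4, 8, 12], and by inequalities that combine mixing sets with the constraint $z\in Z$ [1, 7, 11, 13, 18]. Repeated rounds of quantile cuts, which are projections of mixing inequalities, converge to the convex hull for compact problems [16]. Other recent families of cuts and their closures are studied in [6].

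Ahmed and Xie ask whether such strengthening improves the bicriteria factor. They prove that convexifying the mixing sets of the original rows once does not improve their Relax-and-Scale algorithm [3, Theorem 8]. This leaves open the effect of other directions, other rounding methods and further rounds.

In this paper we allow all three. Let $\Gamma(N,k,d,r)$ be the worst bicriteria gap after $r$ rounds of the mixing closure defined in Section 2. A short argument (Theorem 1) gives

$$\Gamma\le 1+\min\left\{\frac{k}{d+r+1},\ 2\sqrt k\right\}\qquad(r\ge1).$$

Our main results are two lower bounds.

- For $\epsilon\le1/2$, this estimate is tight within $O(\log^2k)$ for all $d$ and all $r\ge1$, even with objective cutoffs (Theorem 2). For $d=0$, the first round lowers the guarantee from $k+1$ to $O(\sqrt k)$, but the gap is still $\Omega(\sqrt k/\log^2k)$ after $\sqrt k$ rounds.
- For fixed $\epsilon$, if $1+d/k\to\sigma<1/\epsilon$ and $r/k\to\rho$, then $\Gamma\to(\sigma+\rho)/(\sigma+\rho-1)$ (Theorem 3). In this regime a full round is worth exactly one extra violated scenario, and $o(k)$ rounds leave the factor $\sigma/(\sigma-1)$ unchanged.

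We are not aware of earlier gap lower bounds for repeated rounds of mixing inequalities. Our examples have size at least exponential in $k$. The proofs follow the game approach to rank lower bounds for cutting planes (cf. [5]). The main task is to design covering constraints under which a scenario enforced in one round becomes expensive again in later rounds.

*Notation:* We write $[N]=\{1,\dots,N\}$. Inequalities between vectors are componentwise. A distribution on a finite set is identified with its vector of probabilities, and $\mathrm{Bin}(m,p)$ denotes a binomial random variable.

## 2 Relaxations

### 2.1 Mixing closures

For $S\subseteq\mathbb R^n_+$ and $\alpha\in\mathbb R^n$, let

$$\beta_i^\alpha(S)=\inf\{\alpha^\top x:x\in S\cap X_i\}\in[-\infty,+\infty].$$

A matrix $D$ with finitely many rows $\alpha_1^\top,\alpha_2^\top,\dots$ defines the joint mixing set

$$Y(D,S)=\left\{(y,z):\ z\in Z,\ \ y_l\ge\beta_i^{\alpha_l}(S)\text{ for all }l\text{ and all }i\text{ with }z_i=1\right\}.$$

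Let $P^0$ be the feasible set of the LP relaxation of (1). Writing $S^r$ for the projection of $P^r$ onto the $x$-variables, define

$$P^r=\left\{(x,z)\in P^{r-1}:\ (Dx,z)\in\operatorname{conv}Y(D,S^{r-1})\text{ for every }D\right\}.\tag{2}$$

Every feasible solution of (1) lies in every $P^r$. Put $w_r=\inf\{c^\top x:x\in S^r\}$. Then $\Gamma(N,k,d,r)$ is the least $\gamma$ such that $v(d)\le\gamma w_r$ for all instances with the given $N$ and $k$.

One round of (2) tightens all big-$M$ coefficients over $S^{r-1}$. It also adds every valid inequality for a mixing set intersected with $Z$, in every direction. Under right-hand-side uncertainty, taking $D$ to be the constraint matrix shows that $P^1$ is at least as strong as the relaxation of [3, Theorem 8]. Inequalities that exploit linear relations among the rows of $D$, such as the aggregated inequalities of [10], are not part of (2).

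The closure implies all quantile cuts. Indeed, if $G\subseteq[N]$ has $k+1$ elements, then each $z\in Z$ has $z_i=1$ for some $i\in G$. Hence $\alpha^\top x\ge\min_{i\in G}\beta_i^\alpha(S^{r-1})$ on $S^r$ for every $\alpha$. By separation, as in [16],

$$S^r\subseteq\operatorname{cl\,conv}\bigcup_{i\in G}(S^{r-1}\cap X_i).\tag{3}$$

### 2.2 Objective cutoffs

The stronger nonanticipative dual of [2] imposes a bound on the objective inside each scenario subproblem. The same device applies here. Add the constraint $c^\top x\le U$ to $P^0$ and run the recursion (2). Let $\bar w_r$ be the infimum of those $U$ for which the set obtained after $r$ rounds is nonempty.

Since (2) is monotone in its starting set and preserves feasible solutions, $w_r\le\bar w_r\le v^*$. Define $\bar\Gamma$ in the same way as $\Gamma$, with $\bar w_r$ in place of $w_r$. Then

$$1\le\bar\Gamma\le\Gamma,$$

where the first inequality follows from the instance $\min\{x\}$ in which every scenario reads $x\ge1$.

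### 2.3 A membership test

The following lemma holds with or without a cutoff. Let $S^{-1}$ be $\mathbb R^n_+$, intersected with the cutoff if there is one. Call scenario $i$ *void* if $b^i=0$.

**Lemma 1** *Let $m\ge0$ and $k<M\le N$, and suppose that all scenarios outside $[M]$ are void. Let $T\subseteq[M]$ be a random set on a finite probability space, with $|T|\ge M-k$ always. Suppose that for every linear order on $[M]$ there is a random vector $\tilde x$ on this space with*

$$\mathbb E\tilde x=x\qquad\text{and}\qquad\tilde x\in S^{m-1}\cap X_{j(T)},$$

*where $j(T)$ is the first element of $T$. Then $x\in S^m$.*

*Proof:* Let $\tilde z\in Z$ be the indicator vector of $T\cup([N]\setminus[M])$, and let $z=\mathbb E\tilde z$. We have $x\in S^{-1}$ by convexity. For $i\in[M]$, an order with $i$ first gives $A^i\tilde x\ge\tilde z_ib^i$, so $A^ix\ge z_ib^i$. Thus $(x,z)\in P^0$.

Given $\alpha$, order $[M]$ by nonincreasing $\beta_i^\alpha(S^{m-1})$ and take the corresponding $\tilde x$. Then $\alpha^\top\tilde x\ge\beta^\alpha_i(S^{m-1})$ for all $i\in T$. The same holds for void $i$, because $\tilde x\in S^{m-1}$.

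Doing this for each row of $D$ expresses $(Dx,z)$ as the mean of a random point $(\tilde y,\tilde z)\in Y(D,S^{m-1})$. The sets $Y(D,\cdot)$ of earlier rounds contain this one. Hence $(x,z)\in P^m$. □

## 3 Bicriteria upper bounds

The next result uses only the LP constraints and (3). Its case $r=0$ is the bound of [3, Theorem 7].

**Theorem 1** *For all $r\ge0$, we have $\Gamma\le1+k/(d+r+1)$. If $r\ge1$, then also $\Gamma\le1+2\sqrt k$.*

*Proof:* Assume $v(d)>0$. For $x\ge0$ define

$$u_i(x)=\min\{u\in[0,1]:A^ix\ge(1-u)b^i\},\qquad h(x)=1-c^\top x/v(d).$$

These functions are convex and continuous. Let $\bar u$ be the $(k+d+1)$-th largest of the $u_i(x)$. If $\bar u<1$, then $x/(1-\bar u)$ violates at most $k+d$ scenarios, so $h(x)\le\bar u$. This inequality is trivial if $\bar u=1$. Thus the $k+d+1$ largest values $u_i(x)$ are all at least $h(x)$.

We claim that

$$\sum_{i\in K}u_i(x)+(d+r+1)h(x)\le k\qquad\text{for all }x\in S^r\text{ and }|K|=k.\tag{4}$$

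For $r=0$ this follows from $\sum_{i\in[N]}u_i(x)\le k$. For $r\ge1$, let $G$ index the $k+1$ largest $u_i(x)$. The left side of (4) is at most $f(x)$, where

$$f=\sum_{i\in G}u_i+(d+r)h.$$

For $i\in G$, the function $u_i$ vanishes on $X_i$, so induction gives $f\le k$ on $S^{r-1}\cap X_i$. By (3), $f(x)\le k$, which proves (4).

Taking $K$ to index the $k$ largest values gives $(k+d+r+1)h(x)\le k$ on $S^r$. This is the first bound.

For the second, let $d'=\lceil\sqrt k\rceil-1$. By the first bound, some point of cost at most $(1+\sqrt k)w_r$ violates at most $k+d'$ scenarios. (Take the origin if $k+d'\ge N$.) While more than $k$ scenarios are violated, apply (3) to $k+1$ of them. One of their sets $X_i$ contains a point of cost at most $w_r$, which we add to the current point. After at most $d'\le\sqrt k$ additions the point is feasible for (1). □

## 4 Bicriteria lower bounds

Both examples have unit costs and $M=k+d+t$ nonvoid scenarios, for a parameter $t$. Scenario $j\in[M]$ has one row for each $t$-element set $J\subseteq[M]$ containing $j$. A point that violates at most $k+d$ scenarios satisfies all scenarios of some such $J$. We bound its cost by summing the $t$ rows indexed by $J$.

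To obtain right-hand-side uncertainty, stack all rows in one matrix and give each scenario the right-hand side zero on the rows of the others. This changes neither the sets $X_i$ nor the sets $P^r$.

### 4.1 A testing game

Fix $p\in(0,1)$ and an integer $\Delta\ge1$. The game has $r+1$ *moves*, grouped into consecutive *epochs* of $\Delta$ moves. A scenario in $[M]$ is *active* at a move if it has never failed and has not won earlier in the same epoch.

In a move, some active scenarios (possibly none) *fail*, and one further active scenario *wins*. All of these are said to be *tested*. Thus a scenario is tested at most once per epoch. A *history* $H$ records the outcomes of the first $|H|\le r+1$ moves. We write $\emptyset$ for the empty history and $\langle j\rangle$ for the one-move history in which $j$ wins and nothing fails.

Given $H$ with $|H|\le r$, let $R$ contain each scenario active at the next move independently with probability $p$. Put

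$$T=R\ \text{ if }|R|\ge M-k,\qquad T=[M]\ \text{ otherwise.}\tag{5}$$

Given also an order on $[M]$, and provided $R\neq\emptyset$, let $H^+$ extend $H$ by the move in which the first element of $R$ wins and the active scenarios before it fail.

We now turn histories into vectors. Let $g$ divide $\Delta$, and group the moves into consecutive *blocks* of $g$ moves. The last epoch and the last block may be incomplete. Let $\Omega_g$ be the set of 0–1 arrays $\omega=(\omega_{j,I})$, with one *coin* for each $j\in[M]$ and each block $I$.

The distribution $\mu^g_H$ on $\Omega_g$ is defined as follows. If $H$ tests $j$ during block $I$, then $\omega_{j,I}$ is fixed, at 1 for a win and at 0 for a failure. All other coins are *free*: they are independent and equal 1 with probability $p$.

**Lemma 2** *For every $H$ with $|H|\le r$ and every order,*

$$\mathbb E\left[\mathbf 1\{R\ne\emptyset\}\,\mu^g_{H^+}\right]\le\mu^g_H.$$

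*In particular, $\mu^g_{\langle j\rangle}\le\mu^g_\emptyset/p$ for all $j\in[M]$.*

*Proof:* Let $I$ be the block of the next move, and list the active scenarios in order as $j_1,j_2,\dots$. None has been tested in the epoch containing $I$, so their coins in $I$ are free.

Let $E_l$ be the event that $j_l$ is the first of them whose coin in $I$ equals 1. These events are disjoint, and $\mu_H^g(E_l)=p(1-p)^{l-1}$. This is also the probability that $j_l$ wins the new move, and in that case $\mu^g_{H^+}$ is $\mu^g_H$ conditioned on $E_l$. Summing over $l$ proves the inequality. For the last statement, take $H=\emptyset$ and put $j$ first. □

It remains to choose rows such that the vector of a history satisfies the scenario of its last winner, while any $t$ scenarios together are expensive. This amounts to guessing the last winner from the coins alone.

### 4.2 A plateau after the first round

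No single block length is well suited to this guess. Long blocks hide the last winner among earlier winners, and short blocks hide it among free coins. We therefore use all dyadic lengths together.

Let $r\ge1$ and $N\ge2k$, and set

$$\Lambda=\lceil\log_2(r+1)\rceil,\qquad t=\left\lceil2d+3r\ln k+\sqrt{k\Lambda}\right\rceil.\tag{6}$$

**Example 1** *Suppose $t\le k/5$, so that $M=k+d+t\le N$. Let $p=4t/k$, $a=\lceil6tp\rceil$ and $\Delta=2^\Lambda$. There is one variable $x_\omega$ for each $\omega$ in the disjoint union of the sets $\Omega_g$, $g=1,2,4,\dots,2^\Lambda$.*

*For a $t$-set $J$ and an array $\omega$, put $J_I=\{j\in J:\omega_{j,I}=1\}$, and call block $I$ heavy if $|J_I|\ge a$. Select the last heavy block and its successor, if it has one. If no block is heavy, select the first block. Let $\mathcal L_J(\omega)$ be the union of the sets $J_I$ over the selected blocks with $|J_I|\le3a$.*

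*Scenario $j\in[M]$ consists of the rows*

$$\sum_{\omega:\ j\in\mathcal L_J(\omega)}x_\omega\ge\frac12\qquad\text{for all }t\text{-sets }J\ni j.\tag{7}$$

There is only one epoch, so each scenario is tested at most once. Let $\mu_H$ be the concatenation of the vectors $\mu^g_H$. Its cost is $\Lambda+1$ for every $H$. Since $t^2/k\ge\Lambda\ge1$, we have

$$24\Lambda\le a\le25t^2/k.$$

**Proposition 1** *In Example 1, $v(d)\ge k/(300t)$. If $j$ is the last winner of a history $H$, then $\mu_H\in X_j$.*

*Proof:* Each list $\mathcal L_J(\omega)$ has at most $6a$ elements. Summing (7) over $j\in J$ gives $v(d)\ge t/(12a)\ge k/(300t)$.

Now fix $H$ and a $t$-set $J\ni j$. For a block $I$, let $\nu(I)$ count the moves of $H$ in $I$ whose winner belongs to $J$. Let $I_g$ be the block of length $g$ containing the last move of $H$. Since $\nu(I_1)=1$, there is a largest $g\in\{1,2,\dots,2^\Lambda\}$ with $\nu(I_g)\le2a$.

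Draw $\omega$ from $\mu^g_H$. In a given block, the probability that at least $a$ free coins of $J$ equal 1 is at most

$$\binom ta p^a\le(etp/a)^a\le2^{-a}.$$

There are at most $2^\Lambda$ blocks, so with probability at least $1/2$ this happens in none of them. In that case no block after $I_g$ is heavy, $|J_{I_g}|\le3a$, and $j\in J_{I_g}$. We check that $I_g$ is then selected.

*Case 1.* $I_g$ is heavy. Then it is the last heavy block.

*Case 2.* $I_g$ is not heavy and $g=2^\Lambda$. Then it is the only block.

*Case 3.* $I_g$ is not heavy and $g<2^\Lambda$. Then $\nu(I_g)<a$ and $\nu(I_{2g})>2a$. The other half of $I_{2g}$ therefore contains more than $a$ distinct winners from $J$. That half precedes $I_g$ and is heavy, so $I_g$ is the successor of the last heavy block.

Thus $j\in\mathcal L_J(\omega)$ with probability at least $1/2$, which gives (7). □

**Theorem 2** *Let $\epsilon\le1/2$, $r\ge1$ and $0\le d<N-k$. With $\Lambda$ and $t$ as in (6),*

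$$\Gamma\ \ge\ \bar\Gamma\ \ge\ \frac{k}{1200\,\Lambda t}.$$

*Proof:* If $t>k/5$, the bound follows from $\bar\Gamma\ge1$. Otherwise we use Example 1, and we have $t\ge4r$ and $k\ge20r$. By Proposition 1, it suffices to show that the cutoff $U=2(\Lambda+1)\le4\Lambda$ leaves a nonempty set after $r$ rounds. All sets $S^m$ in this proof refer to this cutoff.

Let $F=\lfloor k/(4r)\rfloor\ge k/(8r)$. Call a history *short* if each move tests at most $F$ scenarios. Put $\eta=2/k$ and $\bar x=\mu_\emptyset/p$. We prove the following by induction on $m=-1,0,\dots,r$.

*Claim.* If $H$ is short, $|H|\le r-m$, $c^\top x\le U$ and $x\ge\mu_H+(m+1)\eta\bar x$, then $x\in S^m$.

The case $m=-1$ is immediate. Let $m\ge0$, take $R$ and $T$ from (5), and fix an order. At least $M-rF\ge3k/4$ scenarios are active, so

$$\mathbb E|R|\ge3t\ge2(d+t)=2(M-k).$$

Call $R$ *exceptional* if $|R|<M-k$ or if $R$ misses the first $F$ active scenarios. By the Chernoff bound and (6), this has probability at most

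$$e^{-3t/8}+(1-p)^F\le e^{-3t/8}+e^{-t/(2r)}\le\eta.$$

Let $H'=\langle j(T)\rangle$ if $R$ is exceptional, and $H'=H^+$ otherwise. In both cases $H'$ is short, has length at most $r-m+1$, and has last winner $j(T)$. Lemma 2 gives $\mathbb E\mu_{H'}\le\mu_H+\eta\bar x$. Define

$$\tilde x=x+\mu_{H'}-\mathbb E\mu_{H'}.$$

Then $\mathbb E\tilde x=x$ and $\tilde x\ge\mu_{H'}+m\eta\bar x$. All history vectors have the same cost, so $c^\top\tilde x=c^\top x\le U$. By induction and Proposition 1, $\tilde x\in S^{m-1}\cap X_{j(T)}$. Lemma 1 now proves the claim.

Finally, $(r+1)\eta/p=(r+1)/(2t)\le1$. The claim with $m=r$ and $H=\emptyset$ therefore gives $2\mu_\emptyset\in S^r$. □

**Corollary 1** *There is an absolute constant $c_0>0$ such that, for $\epsilon\le1/2$, $k\ge2$, $r\ge1$ and $0\le d<N-k$,*

$$\frac{c_0\,\gamma}{\ln^2k}\le\bar\Gamma\le\Gamma\le3\gamma,\qquad\text{where }\ \gamma=1+\frac{k}{d+r+\sqrt k}.$$

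*Proof:* The upper bound follows from Theorem 1, because $\min\{k/(d+r),2\sqrt k\}\le3k/(d+r+\sqrt k)$. If $\gamma\le2$, the lower bound follows from $\bar\Gamma\ge1$. Otherwise $r<k$, so $\Lambda=O(\ln k)$ and $t=O((d+r+\sqrt k)\ln k)$, and Theorem 2 applies. □

### 4.3 The exact ratio for linearly many rounds

To find the exact constant we cannot spread the cost over several block lengths. We use instead a bounded number of epochs and one block per epoch.

Fix $\epsilon$, and let $k=\epsilon N\to\infty$ with

$$1+d/k\to\sigma\in[1,1/\epsilon),\qquad r/k\to\rho\in[0,\infty).\tag{8}$$

Fix $p\in(0,1)$ with $(1-p)(\sigma+\rho)<1$. Then fix $\delta\in(0,1)$ small enough that

$$\sigma+\delta<1/\epsilon,\qquad(1-p)(\sigma+\rho+\delta)<1-\delta.\tag{9}$$

Set

$$t=\lceil\delta k\rceil,\qquad\Delta=\lfloor\delta pt/2\rfloor,\qquad L=\lceil(r+1)/\Delta\rceil,\qquad B=p^{-L}.$$

For large $k$ we have $M=k+d+t\le N$ and $1\le\Delta\le\delta k$. The number $L$ of epochs stays bounded, and so does $B$.

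**Example 2** *There is one variable for each $\omega\in\Omega_\Delta=\{0,1\}^{[M]\times[L]}$. For $q\in[L+1]$ define*

$$\pi_{j,q}(\omega)=\prod_{l=q}^{L}\frac{\omega_{j,l}}{p}\in[0,B],$$

*so that $\pi_{j,L+1}=1$. For a $t$-set $J$ and a threshold $s\ge t$, let $q^*=q^*(\omega,J,s)$ be the least $q$ with $\sum_{i\in J}\pi_{i,q}(\omega)\le s$. With $s$ uniform on $[(1+\delta)t,(1+2\delta)t]$, put*

$$\phi_{j,J}(\omega)=\mathbb E_s\,\pi_{j,q^*}(\omega).$$

*Scenario $j\in[M]$ consists of the rows*

$$\sum_\omega\phi_{j,J}(\omega)\,x_\omega\ge\frac{1-\delta}{p}\qquad\text{for all }t\text{-sets }J\ni j.\tag{10}$$

The index $q^*$ discards early epochs in which a history may have placed many winners in $J$. Randomizing $s$ makes this index almost independent of any single scenario. We now write $\mu_H=\mu_H^\Delta$, a vector of cost 1.

**Proposition 2** *In Example 2, for all large $k$, we have $v(d)\ge(1-\delta)/(p(1+2\delta))$, and $\mu_H\in X_j$ whenever $j$ is the last winner of $H$.*

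*Proof:* By the definition of $q^*$, we have $\sum_{j\in J}\phi_{j,J}(\omega)\le(1+2\delta)t$ for every $\omega$. Summing (10) over $j\in J$ gives the bound on $v(d)$.

Fix $H$ and a $t$-set $J\ni j$, and let $q_0$ be the epoch of the last move. Draw $\omega$ from $\mu_H$, independently of $s$, and put

$$V_q=\sum_{i\in J\setminus\{j\}}\pi_{i,q}(\omega).$$

Let $\mathcal G$ be the event that $V_{q_0}\le(1+\delta)t$ and that $s\notin[V_q,V_q+B)$ for all $q\in[L+1]$. This event does not depend on the coins of $j$.

All coins after epoch $q_0$ are free, and at most $\Delta$ coins in epoch $q_0$ are fixed at 1. Therefore

$$\mathbb EV_{q_0}\le t+\Delta/p\le(1+\delta/2)t.$$

The summands of $V_{q_0}$ are independent, so its variance is at most $tB^2$. Chebyshev's inequality and a union bound give

$$\mathbb P(\mathcal G)\ge1-\frac{4B^2}{\delta^2t}-\frac{(L+1)B}{\delta t}\ge1-\delta$$

for large $k$, uniformly in $H$ and $J$.

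On $\mathcal G$, the inequality $V_q+\pi_{j,q}\le s$ holds exactly when $V_q\le s$. Hence $q^*$ is determined by $s$ and the coins of the other scenarios, and $q^*\le q_0$.

Scenario $j$ has never failed. So each factor $\omega_{j,l}/p$ has mean at least 1, and the factor with $l=q_0$ equals $1/p$. By independence, the conditional mean of $\pi_{j,q^*}$ given $\mathcal G$ is at least $1/p$. Thus $\mu_H$ satisfies (10). □

**Theorem 3** *For fixed $\epsilon\in(0,1)$ and parameters satisfying (8),*

$$\lim_{k\to\infty}\Gamma(N,k,d,r)=\frac{\sigma+\rho}{\sigma+\rho-1},$$

*where the right side is $+\infty$ if $\sigma+\rho=1$.*

*Proof:* Theorem 1 gives the upper bound. For the lower bound we use Example 2, without a cutoff. By Lemma 2 and Proposition 2, the point $\bar x=\mu_\emptyset/p$ satisfies every scenario. Hence every $x\ge\bar x$ lies in all the sets $S^m$.

Set $\theta_H=0$ if $|H|=r+1$. For shorter histories define

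$$\theta_H=\mathbb P\{|R|<M-k\}+\max_{\text{orders}}\mathbb E\left[\mathbf 1\{R\ne\emptyset\}\,\theta_{H^+}\right].\tag{11}$$

We claim that every $x\ge\mu_H+\theta_H\bar x$ lies in $S^{r-|H|}$. This is trivial for $|H|=r+1$, and we proceed by backward induction. Take $R$ and $T$ from (5), fix an order, and let

$$x'=\begin{cases}\mu_{H^+}+\theta_{H^+}\bar x&\text{if }|R|\ge M-k,\\ \bar x&\text{otherwise.}\end{cases}$$

Lemma 2 and (11) give $\mathbb Ex'\le x$. The vector $\tilde x=x'+x-\mathbb Ex'$ therefore has mean $x$ and satisfies $\tilde x\ge x'$. It lies in $S^{r-|H|-1}\cap X_{j(T)}$: in the first case by induction and Proposition 2, and in the second because $\tilde x\ge\bar x$. Lemma 1 proves the claim. In particular,

$$w_r\le1+\theta_\emptyset/p.$$

It remains to bound $\theta_\emptyset$. Play the game with the maximizing orders in (11). In each move, test the active scenarios in order by independent trials with success probability $p$, until one wins. Stop the game if none does. Unrolling (11) gives

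$$\theta_\emptyset=\sum_{\tau=0}^r\mathbb P(\mathcal E_\tau),$$

where $\mathcal E_\tau$ is the event that $\tau$ moves are completed and a fresh sample $R$ for the next move has $|R|<M-k$.

Fix $\tau$, and generate the first $\tau$ moves and then $R$ from a single sequence of independent trials. Suppose that $\mathcal E_\tau$ occurs. Let $\Phi$ be the number of failures in the $\tau$ moves, and let $W\le\Delta$ be the number of these moves that belong to the epoch of move $\tau+1$. Exactly $M-\Phi-W$ scenarios are then active. The number of trials used is

$$\Phi+\tau+(M-\Phi-W)\le M+r,$$

and the number of unsuccessful ones is

$$\Phi+(M-\Phi-W-|R|)>k-\Delta.$$

Consequently

$$\theta_\emptyset\le(r+1)\,\mathbb P\{\mathrm{Bin}(M+r,1-p)>(1-\delta)k\}.$$

Since $(M+r)/k\to\sigma+\rho+\delta$, condition (9) and Hoeffding's inequality show that $\theta_\emptyset\to0$. Proposition 2 now yields

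$$\liminf_{k\to\infty}\Gamma\ge\frac{1-\delta}{p(1+2\delta)}.$$

Letting $\delta\downarrow0$ and then $p\downarrow1-1/(\sigma+\rho)$ completes the proof. □

The upper bound needed only quantile cuts, whereas the lower bound allows all of (2). The same limit therefore holds for every scheme that starts from the LP and, in each round, adds all quantile cuts and any further inequalities of (2).

## 5 Open questions

We have determined the worst-case effect of iterated mixing inequalities on covering problems up to logarithmic factors when $\epsilon\le1/2$, and asymptotically exactly in the linear regime. One logarithm in Corollary 1 comes from the use of $\Lambda+1$ block lengths, and we do not know whether it is necessary. We also do not know whether the constant in Theorem 3 survives objective cutoffs. Our examples have exponentially many rows and variables, so it would be useful to find how the length of the plateau depends on the dimension. Finally, each subproblem behind (2) enforces a single scenario and forgets it in the next round. Both constructions exploit this, and the exact trade-off for procedures that keep several scenarios enforced is not settled here.
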